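# Barge Container Ship Routing with Linearly Many Integer Variables: Tighter Bounds and a Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The barge container shipping problem asks which of $n$ river ports a liner service should call and which full and empty containers it should carry. Alfandari et al. (2019) proved that their two mixed integer models, both with $\Theta(n^2)$ integer variables, have the same linear programming bound. For splittable demand we give a model with at most $11n-4$ integer variables whose bound is never weaker. Its size is $O(n^2)$ for a prescribed final port and $O(n^3)$ otherwise. When only net revenue is maximized and the turnaround time is bounded only from above, its integrality gap is $O(\sqrt n)$. The earlier models have worst-case gap $\Omega(n)$ on such instances.

We also classify the 32 subproblems obtained by allowing or excluding port dues, stand-by times, handling times, a binding capacity and container balancing costs. Four are polynomial, and the new relaxation is exact on them. Three are NP-hard but have randomized pseudo-polynomial algorithms. The other 25 are strongly NP-hard. Even for a fixed route with no time limit, it is NP-hard to decide whether any profit can be made.

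*Keywords:* Integer Programming, Barge Container Ship Routing, Empty Container Repositioning, Integrality Gap, Computational Complexity

## 1. Introduction

A barge service leaves a sea port, sails upstream to a final port and returns. Its operator chooses the calls in both directions and the cargo to accept. The ship has a limited capacity and the round trip has a limited duration. A port that sends more containers than it receives, or fewer, must lease, store or reposition empty ones.

Alfandari, Davidović, Furini, Ljubić, Maraš and Martin [2] formalized this task as the Barge Container Shipping Problem (BCSP). They gave two mixed integer programming (MIP) models: $M_1$ describes empty containers by arc variables, and $M_2$ by node variables. Their Theorem 3 states that the two linear programming (LP) bounds coincide. They also proved strong NP-hardness, using the time spent at port calls (their Theorem 1), and found one polynomial case (their Theorem 2).

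These results leave three questions. Both models keep an integer variable for every origin-destination pair, and it is natural to ask whether this is needed. The common LP bound is good on the benchmarks of [2], but it has no worst-case guarantee. Finally, the complexity between the hard case and the easy case is not determined.

**Contributions.** We address these questions for splittable demand.

1. We give a model $M_3$ with at most $11n-4$ integer variables, against $n^2+6n-2$ for $M_2$. Its LP bound is never weaker than that of $M_1$ and $M_2$ (Theorem 3). The model has one block of size $O(n^2)$ for each possible final port.
2. On *revenue instances*, the integrality gap of $M_3$ is at most $200\sqrt n$, while that of $M_1$ and $M_2$ can be $n/8$ or more. These instances have no port, balancing or voyage costs and only an upper limit on time. Capacity, sailing times, stand-by times and handling times are arbitrary. The analysis of $M_3$ is tight up to a logarithmic factor.
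3. The BCSP is strongly NP-hard even if the route is fixed and time plays no role. In that case it has no polynomial-time approximation within any ratio, unless P = NP (Theorem 1).
4. We classify all 32 combinations of five features of the problem (Theorem 2). The relaxation of $M_3$ is exact in all four polynomial cases.

Section 2 reviews earlier work. Section 3 defines the problem and studies its complexity. Section 4 presents the model and compares the bounds, and Section 5 concludes.

## 2. Related Work

*Routing along an ordered list of ports.* The outbound-inbound model goes back to Rana and Vickson [15]. Shintani et al. [17] included empty containers in route design. Barge services were modeled by Maraš et al. [13] and Braekers et al. [6]. The closest work is [2], and we know of no later improvement of its three theorems. Table 1 compares it with this paper.

*Table 1: Results for splittable demand.*

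| | Alfandari et al. [2] | This paper |
|---|---|---|
| Integer variables | $\Theta(n^2)$ | at most $11n-4$ |
| Size, final port prescribed / free | $O(n^2)$ / $O(n^2)$ | $O(n^2)$ / $O(n^3)$ |
| Worst gap on revenue instances | $\Omega(n)$ (shown here) | $O(\sqrt n)$ |
| Polynomial cases | dues only | dues, capacity or balancing alone |
| Strong NP-hardness | stand-by times | five minimal feature sets |

*Reformulation techniques.* Model $M_3$ combines three known devices. Imposing integrality only on aggregated variables is the idea behind affine TU decompositions [3] and implied integrality [11]. Multiplying a knapsack row by a binary variable gives the star inequalities of quadratic knapsack and clustering problems [1, 9, 12]. The blocks are joined by the disjunctive formulation of Balas [4]. Our contribution is the adaptation to container flows and the guarantees that follow.

*Quadratic knapsack.* Revenue instances contain the quadratic knapsack and densest $k$-subgraph problems. Integrality gaps for the latter, including random graph examples, are studied in [5]. For quadratic knapsack alone, algorithms with ratio better than $\sqrt n$ are known [18]. That work does not bound the gap of a relaxation, and it does not cover a capacity constraint on every leg. To handle these constraints we borrow the idea of Calinescu et al. [7] of testing each request only on its first leg.

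## 3. Notation and Problem Definition

We follow the notation of [2]. The ports are $1,\dots,n$. The round trip is unfolded into nodes $\bar N=\{1,\dots,2n-1\}$, where node $i$ is a visit to port $p(i)=\min\{i,2n-i\}$ and inherits its data. *Leg* $i$ joins nodes $i$ and $i+1$. Full containers travel on the arcs
$$A=\{(i,j): i<j\le n \text{ or } n\le i<j\},$$
and arc $(i,j)$ uses the legs $i,\dots,j-1$. The arcs leaving and entering $i$ form $\delta^+(i)$ and $\delta^-(i)$, and $\delta(i)$ is their union.

The data are nonnegative integers:

- the ship capacity $C$, and for each arc the demand $D_a$ and the profit $P_a$ per container, net of handling charges;
- the dues $F_i$ and the stand-by time $t_i$ of a call;
- loading and unloading times $T^l_i,T^u_i$ for full and $\tilde T^l_i,\tilde T^u_i$ for empty containers;
- loading and unloading costs $L^e_i,U^e_i$ for empty containers, and leasing and storage costs $L_v,S_v$ at port $v$;
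- the sailing time $T_k$ and the bunker cost $K_k$ when $k$ is the final port;
- the length $\Lambda\ge 1$ of a week, bounds $w_{\min},w_{\max}$ on the number of weeks, the idle time limit $H_I$, the weekly charter cost $\mathtt{wcc}$ and the idle cost $C_I$.

For $a=(i,j)$ we put $\tau_a=T^l_i+T^u_j$. In all our constructions $\Lambda=168$, as in [2].

### 3.1. Problem Definition

The binary variable $\chi_k$ selects the final port $k\in\{2,\dots,n\}$, and the binary variable $x_i$ indicates a call at node $i$. The variable $z_a$ counts the full containers on arc $a$. The variables $y_i^{out},y_i^{in}$ count the empty containers loaded and unloaded at $i$, and $l_v,s_v$ those leased and stored at $v$. The trip takes $w$ weeks and has idle time $h$. We abbreviate
$$z_i^{out}=\sum_{a\in\delta^+(i)}z_a,\qquad z_i^{in}=\sum_{a\in\delta^-(i)}z_a,\qquad e_i=\sum_{j\le i}(y_j^{out}-y_j^{in}),$$
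$$\Theta=\sum_kT_k\chi_k+\sum_it_ix_i-\sum_{k<n}t_k\chi_k+\sum_i\big(T_i^lz_i^{out}+T_i^uz_i^{in}+\tilde T_i^ly_i^{out}+\tilde T_i^uy_i^{in}\big).$$
Model $M_2$ maximizes
$$\sum_aP_az_a-\sum_i(F_ix_i+L_i^ey_i^{out}+U_i^ey_i^{in})+\sum_{k<n}F_k\chi_k-\sum_v(L_vl_v+S_vs_v)-\sum_kK_k\chi_k-\mathtt{wcc}\,w-C_Ih \tag{1}$$
over nonnegative variables, all integer except $l$ and $s$, subject to
$$\sum_k\chi_k=1,\qquad \chi_k\le x_i\ \text{ if } p(i)=k,\qquad \chi_k+x_i\le1\ \text{ if } p(i)>k, \tag{2}$$
$$z_a\le D_ax_i\qquad i\in\bar N,\ a\in\delta(i), \tag{3}$$
$$z_i^{out}+y_i^{out}\le Cx_i,\qquad z_i^{in}+y_i^{in}\le Cx_i\qquad i\in\bar N, \tag{4}$$
$$\sum_{j\le i}(z_j^{out}-z_j^{in})+e_i\le C\qquad 1\le i\le 2n-2, \tag{5}$$
$$y_i^{in}\le e_{i-1}\quad (i\in\bar N),\qquad e_{2n-1}=0, \tag{6}$$
$$\sum_{i:\,p(i)=v}(z_i^{out}+y_i^{out}-z_i^{in}-y_i^{in})=l_v-s_v\qquad 1\le v\le n, \tag{7}$$
$$\Lambda w-h\le\Theta\le\Lambda w,\qquad w_{\min}\le w\le w_{\max},\qquad h\le H_I. \tag{8}$$

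**Definition 1.** A *plan* is a feasible solution of $M_2$. The BCSP asks for a plan of maximum profit, and this profit is denoted by $\mathrm{OPT}$.

This is the model of [2, Section 4.2] with minor changes. We restore the leasing and storage term missing from its printed objective, count port $n$ once in (7), and exclude port 1 as a final port. We also omit its inequality (38), which follows from (6).

By (6), $e_i\ge0$. Model $M_1$ has instead a variable $y_{ij}$ for the empty containers moved from node $i$ to node $j>i$. The two descriptions are interchangeable for both real and integer vectors: given (6), unload the empty containers in the order in which they were loaded.

### 3.2. Five Features of an Instance

Let $C^*=n(\sum_aD_a+\Lambda w_{\max})$. We say that

- *dues* are absent if all $F_i$ are zero;
- *stand-by* is absent if all $t_i$ are zero;
- *handling* is absent if all loading and unloading times are zero;
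- *capacity* is absent if $C\ge C^*$;
- *balance* is absent if all $L_v$ and $S_v$ are zero.

For a set $X$ of features, $\mathrm{BCSP}(X)$ consists of the instances in which every feature outside $X$ is absent. The other data are unrestricted. The polynomial case of [2] reduces to $\mathrm{BCSP}(\{\text{dues}\})$, because under its hypotheses one can set all times to zero and raise $C$ without changing the optimum.

Fix a final port $k$ and let $V_k=\{i:p(i)\le k\}$. We define a network $\mathcal N_k$ on the ports $1,\dots,k$ and one more vertex $o$. It has

- an arc $p(i)\to p(j)$ with bound $D_a$, gain $P_a$ and duration $\tau_a$ for every $a=(i,j)\in A$ inside $V_k$;
- an unbounded arc $p(i)\to p(j)$ with gain $-L^e_i-U^e_j$ and duration $\tilde T^l_i+\tilde T^u_j$ for all $i<j$ in $V_k$;
- unbounded arcs $o\to v$ and $v\to o$ with gains $-L_v$ and $-S_v$ and duration zero.

Equations (7) say that the container movements form a circulation in $\mathcal N_k$.

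**Lemma 1.** *Every integer circulation in $\mathcal N_k$ of duration at most $\Lambda w_{\max}$ can be replaced by one of the same duration and no smaller gain that carries at most $C^*/n$ units on each arc and moves at most $C^*$ containers in total. If capacity is absent and all nodes of $V_k$ are called, the new circulation satisfies (4) and (5).*

*Proof.* Decompose the circulation into simple cycles of one unit each. Delete the cycles of duration zero that carry no full container; their gain is nonpositive. At most $\sum_aD_a+\Lambda w_{\max}$ cycles remain, and each has at most $n$ arcs between ports. □

### 3.3. NP-hardness

The reduction in [2] draws its hardness from the choice of calls under a time limit. We first show that neither is needed.

**Theorem 1.** *Consider instances with $D_a=P_a\in\{0,1\}$ in which all times, dues, and bunker, charter and idle costs are zero, and in which all costs $L_v,S_v,L_i^e,U_i^e$ equal $\gamma$.*

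*(i) For every fixed rational $\gamma>0$, the BCSP is strongly NP-hard on these instances.*

*(ii) If $\gamma$ is a polynomially bounded part of the input, it is NP-hard to decide whether $\mathrm{OPT}>0$.*

*Both statements hold also when all nodes must be called.*

A rational $\gamma$ is made integer by scaling all monetary data.

*Proof.* We reduce from 3-DIMENSIONAL MATCHING [10]. We are given triples $(j,g,g')$ with $1\le j\le q$ and $1\le g\le q<g'\le2q$. The question is whether one triple can be chosen for each $j$ so that each of $1,\dots,2q$ occurs exactly once as a second or third entry.

The ports form consecutive groups $G_0,\dots,G_{2q}$. We call the stretch of river between $G_{g-1}$ and $G_g$ *gate* $g$. For each $j$ create ports $\alpha_j\in G_0$ and $\beta_j\in G_{2q}$. Then create the following directed paths, whose inner ports are all new.

- For each $j$, a *return path* runs from $\beta_j$ to $\alpha_{j+1}$ through the groups $2q-1,\dots,1$. Here $\alpha_{q+1}=\alpha_1$.
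- For each triple $(j,g,g')$, a *forward path* runs from $\alpha_j$ to $\beta_j$. It visits the groups $0,1,\dots,2q$ in order, except that the step $g-1,g$ is replaced by $g-1,g,g-1,g$, and likewise for $g'$.

Every arc of these paths is a demand of one container with profit one, and there is no other demand. Within a group, place first the ports whose neighbors all lie in the previous group, then those with neighbors on both sides, and last those whose neighbors all lie in the next group. Set $C=q+1$.

Each container crosses exactly one gate, and the ship passes each gate at most once in each direction. The revenue is therefore at most $R=4q(q+1)$.

Suppose a matching exists. Ship the containers on all return paths and on the $q$ chosen forward paths. They form one simple cycle, so every port is balanced at no cost. The outbound load at each gate is $q+1$. Within a group, the outbound load first does not increase, then stays constant, and then does not decrease. Hence it never exceeds $q+1$. In a circulation the inbound load on each stretch equals the outbound load. The plan is thus feasible, and its profit is $R$.

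Suppose no matching exists. A plan that moves an empty container, or has a nonzero left-hand side in (7), pays at least $\gamma$. In any other plan the full containers form a 0/1 circulation. If this circulation is nonzero, it contains all return paths and exactly one forward path for each $j$. The outbound load at gate $g$ is then $q$ plus the number of chosen triples with second or third entry $g$. By the capacity constraint this number is at most one. There are $2q$ such entries and $2q$ gates, so the chosen triples form a matching, a contradiction. Hence $\mathrm{OPT}\le\max\{0,R-\gamma\}<R$.

This proves (i), and taking $\gamma=R$ proves (ii). Calls cost nothing, so requiring all of them changes nothing. □

**Corollary 1.** *Unless P = NP, no polynomial-time algorithm approximates the BCSP within any ratio, even for a fixed route without a time limit.*

We can now classify all combinations of features.

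**Theorem 2.** *Let demand be splittable and let $X$ be a set of features.*

*(i) If $X$ is $\emptyset$, $\{\text{dues}\}$, $\{\text{capacity}\}$ or $\{\text{balance}\}$, then $\mathrm{BCSP}(X)$ is solvable in polynomial time.*

*(ii) If $X$ is $\{\text{handling}\}$, $\{\text{handling, capacity}\}$ or $\{\text{handling, balance}\}$, then $\mathrm{BCSP}(X)$ is NP-hard, and a Monte Carlo algorithm computes $\mathrm{OPT}$ in pseudo-polynomial time.*

*(iii) In the other 25 cases, $\mathrm{BCSP}(X)$ is strongly NP-hard.*

*Proof.* Part (i) is established by the proof of Theorem 3(ii), which does not use the present theorem.

*Part (iii).* A set not listed in (i) or (ii) contains one of
$$\{\text{capacity, balance}\},\ \{\text{stand-by}\},\ \{\text{dues, handling}\},\ \{\text{dues, capacity}\},\ \{\text{dues, balance}\}.$$
Theorem 1 covers the first set. For the others we reduce from CLIQUE. Case (a) below is essentially the reduction of [2].

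Take a graph with $m$ vertices and edge set $E$, and an integer $2\le\kappa\le m$. Let $n=m+3$ and identify the vertices with the ports $2,\dots,m+1$. Each edge is an outbound demand of one container with profit one. Put $M=|E|+1$, $w_{\max}=\kappa$ and $H_I=\Lambda-1$. Unless stated otherwise, $C=C^*$ and the remaining data are zero. For a plan, let $U$ be the set of vertex ports called outbound, and $E(U)$ the set of edges inside $U$.

(a) *Stand-by.* Give each vertex port stand-by time $\Lambda$. Then $|U|\le\kappa$. Put $\Delta=0$.

In the other three cases, each vertex port has dues $M$ and a demand of one container to port $n$ with profit $M$. Let $r\le|U|$ be the number of these containers that are shipped. The plan pays at least $M|U|$ in dues.

(b) *Dues and handling.* Set $T_n^u=\Lambda$. Then $r\le\kappa$. Put $\Delta=0$.

(c) *Dues and capacity.* Add a demand of $|E|$ containers from port $n-1$ to port $n$ with profit $M$ each, and set $C=|E|+\kappa$. The containers of profit $M$ all use leg $n-1$, so at most $|E|+\min\{|U|,\kappa\}$ of them are shipped. Put $\Delta=M|E|$.

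(d) *Dues and balance.* Add a demand of $\kappa$ containers from port $n$ to port 1 with profit one each, and set $S_n=L_n^e=M$. By (7), $s_n+y_n^{out}\ge r-\kappa$. The $r$ containers therefore earn at most $M\min\{r,\kappa\}$ after these costs. Put $\Delta=\kappa$.

In all four cases the profit is at most
$$\Delta+|E(U)|-M\max\{0,|U|-\kappa\}.$$
This reaches $\Delta+\binom\kappa2$ only if $U$ is a clique of size $\kappa$. Conversely, given such a clique, call its ports outbound together with all nodes of the ports $1,n-1,n$, and ship all demand between the called nodes. This plan is feasible and has profit $\Delta+\binom\kappa2$. All numbers are polynomially bounded.

*Part (ii).* For NP-hardness, represent each item of a KNAPSACK instance by its own port with one container destined for port $n$. Its profit is the value of the item, and its loading time is $\Lambda$ times the weight. Let $w_{\max}$ be the size of the knapsack.

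For the algorithm, enumerate the final port $k$ and call all of $V_k$, which takes no time and costs nothing. The cargo is then an integer circulation in a network with pseudo-polynomial arc bounds, as follows.

- If capacity is absent, use $\mathcal N_k$ with bound $C^*/n$ on its unbounded arcs. Lemma 1 shows that this loses nothing, and that every circulation of permitted duration can be made to respect $C$.
- If balance is absent, (7) imposes no restriction. Use the vertex set $\bar N$ with the full and empty container arcs $(i,j)$ inside $V_k$. Add arcs $(i,i+1)$ for vacant slots and an arc $(2n-1,1)$, all with zero gain and duration. Bound the empty container arcs and the added arcs by $C$. The circulations of this network describe exactly the cargoes with load at most $C$ on every leg.

It suffices to list the pairs (duration, gain) of all integer circulations. Indeed, the duration determines $\Theta$, and hence whether (8) can be met and at what cost.

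We use the determinant method of [8, 14]. Split every arc into parallel unit arcs, and define a matrix indexed by these by
$$W_{\alpha\beta}=r_{\alpha\beta}\,\xi^{\mathrm{duration}(\alpha)}\eta^{\mathrm{gain}(\alpha)}$$
if the head of $\alpha$ is the tail of $\beta$, and $W_{\alpha\beta}=0$ otherwise. Here $r_{\alpha\beta},\xi,\eta$ are indeterminates. The terms of $\det(I+W)$ correspond to a set $Z$ of unit arcs together with a permutation of $Z$ that sends each arc to one starting at its head. Such a permutation exists exactly when $Z$ is a circulation. Distinct terms have distinct monomials in the $r_{\alpha\beta}$, so they do not cancel. Thus the coefficient of $\xi^\theta\eta^\phi$ is a nonzero polynomial exactly when the pair $(\theta,\phi)$ occurs.

Substitute random integers from a sufficiently large range for the $r_{\alpha\beta}$. By the Schwartz–Zippel lemma, all nonzero coefficients remain nonzero with high probability. The matrix size and all exponents are pseudo-polynomial, so the coefficients can be computed by interpolation in pseudo-polynomial time. □

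The algorithm in (ii) never overestimates $\mathrm{OPT}$. These three cases are therefore not strongly NP-hard unless NP = RP.

## 4. A New MIP Model for the BCSP

### 4.1. The Block for One Final Port

Fix $k$. Let $t'_i=t_i$ if $p(i)<k$ and $t'_i=0$ if $p(i)=k$, and put
$$B=\Lambda w_{\max}-T_k-t_k.$$
If $B<0$, no plan has final port $k$, and we discard it. When $\chi_k=1$, constraint (8) implies
$$\sum_{i\in V_k}t_i'x_i+\sum_a\tau_az_a\le B. \tag{9}$$

For $a=(i,j)$ inside $V_k$, let $d_a$ be the largest integer $d$ with $0\le d\le\min\{D_a,C\}$ and $t_i'+t_j'+\tau_ad\le B$. Put $d_a=0$ if no such integer exists or if $a$ is not inside $V_k$. Let $A_k=\{a:d_a\ge1\}$. For $a\in\delta(i)$, write $j(a)$ for the end of $a$ other than $i$. We add the inequalities
$$z_a\le d_ax_i\qquad i\in\bar N,\ a\in\delta(i), \tag{10}$$
$$\sum_{a\in\delta(i)\cap A_k}\Big(\frac{t'_{j(a)}}{d_a}+\tau_a\Big)z_a\le(B-t_i')\,x_i\qquad i\in V_k, \tag{11}$$
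$$w\ge\lceil T_k/\Lambda\rceil. \tag{12}$$

Every plan with final port $k$ satisfies them. For (10) and (12) this follows from (3), (4), (8) and (9). Both sides of (11) vanish if $x_i=0$. If $x_i=1$, each arc with $z_a>0$ has $z_a/d_a\le1=x_{j(a)}$, and distinct arcs have distinct other ends. So (11) follows from (9).

Let $Q_k$ be the polyhedron in the nonnegative variables $u=(x,y,z,l,s,w,h)$ defined by $x\le 1$, (2)–(8) and (10)–(12), with $\chi$ fixed to select $k$. Its description has $O(n^2)$ variables and constraints. Let $\mathrm{LP}^k$ be the maximum of (1) over $Q_k$.

### 4.2. The Model with Integer Node Totals

Write $Q_k=\{u:\Gamma_ku\le b_k\}$. Model $M_3$ maximizes (1) subject to
$$u=\sum_ku^k,\qquad \Gamma_ku^k\le\chi_kb_k,\qquad\sum_k\chi_k=1,\qquad\chi\ge0.$$
Integrality is imposed only on $\chi$ and on the following quantities of the sum $u$:
$$x_i,\ y_i^{out},\ y_i^{in},\ z_i^{out},\ z_i^{in}\quad(i\in\bar N),\qquad w,\ h. \tag{13}$$
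The node totals $z_i^{out},z_i^{in}$ are now explicit variables, and every arc variable is continuous. There are at most $(n-1)+5(2n-1)+2=11n-4$ integer variables.

### 4.3. Comparison of the Models

Let $\mathrm{LP}_1,\mathrm{LP}_2,\mathrm{LP}_3$ be the values of the three relaxations. By [2, Theorem 3], $\mathrm{LP}_1=\mathrm{LP}_2$.

**Definition 2.** A *revenue instance* is one in which all $F_i,L_v,S_v,K_k$ are zero, $\mathtt{wcc}=C_I=w_{\min}=0$, and $H_I\ge\Lambda-1$.

On such an instance, the only effect of (8) on a plan is the limit $\Theta\le\Lambda w_{\max}$. Revenue instances include those of case (a) above, on which the hardness proof of [2] rests.

**Theorem 3.** *Let demand be splittable.*

*(i) Model $M_3$ has optimal value $\mathrm{OPT}$, and an optimal solution yields an optimal plan in polynomial time. On every instance,*
$$\mathrm{OPT}\le\mathrm{LP}_3\le\mathrm{LP}_2=\mathrm{LP}_1.$$

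*(ii) $\mathrm{LP}_3=\mathrm{OPT}$ on all four classes of Theorem 2(i). For $\mathrm{LP}_2$ this fails already on $\mathrm{BCSP}(\emptyset)$.*

*(iii) On every feasible revenue instance, $\mathrm{LP}_3\le200\sqrt n\cdot\mathrm{OPT}$.*

*(iv) For every $n\ge3$ there is a revenue instance with $\mathrm{LP}_2\ge(n/8)\,\mathrm{OPT}>0$. For all large $n$ there is one with $\mathrm{LP}_3/\mathrm{OPT}=\Omega(\sqrt n/\log n)$.*

Unless P = NP, no bound computable in polynomial time is exact on any other class $\mathrm{BCSP}(X)$, by Theorem 2. Under the same assumption, Theorem 1(ii) shows that no such bound is within a finite ratio of $\mathrm{OPT}$ on all instances. Some restriction on the costs in (iii) is therefore necessary.

*Proof of (i).* If $\chi_k=0$, the scaled constraints force every coordinate of $u^k$ to zero, except that $l^k=s^k$ may be positive. We can then replace $u^k$ by zero without loss. If $\chi_k>0$, then $u^k/\chi_k\in Q_k$. Hence $\mathrm{LP}_3=\max_k\mathrm{LP}^k$. Each $Q_k$ lies in the relaxation of $M_2$, so $\mathrm{LP}_3\le\mathrm{LP}_2$. Every plan lies in some $Q_k$ and so gives a solution of $M_3$.

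Conversely, take a solution of $M_3$. It gives a point of one $Q_k$ at which the quantities (13) are integer. Keep these quantities and $l,s$ fixed, and maximize $\sum_aP_a\zeta_a$ subject to
$$0\le\zeta_a\le D_ax_ix_j\quad(a=(i,j)\in A),\qquad\sum_{a\in\delta^+(i)}\zeta_a=z_i^{out},\qquad\sum_{a\in\delta^-(i)}\zeta_a=z_i^{in}\quad(i\in\bar N).$$
This is a transportation problem with integer data, and $z$ is feasible for it. It therefore has an integer optimum $\zeta$, computable in polynomial time, that is worth at least as much as $z$. The vector $\zeta$ satisfies (3). All other constraints of $M_2$ involve $z$ only through the node totals. Replacing $z$ by $\zeta$ thus gives a plan of no smaller profit. □

The last argument also applies directly to $M_2$. If only the reduction in integer variables is wanted, it can be had with size $O(n^2)$ and an unchanged LP bound.

*Proof of (ii).* Take an optimal point of a nonempty $Q_k$. We construct in polynomial time a plan that is at least as profitable.

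Stand-by and handling are absent, so $\Theta=T_k$. Put $w^*=\max\{w_{\min},\lceil T_k/\Lambda\rceil\}$ and $h^*=\Lambda w^*-T_k$. By (8) and (12), $w\ge w^*$ and $h\ge h^*$. So the integer pair $(w^*,h^*)$ is feasible and costs no more than $(w,h)$. It remains to choose the calls and the cargo.

*Dues only.* Draw $\theta$ uniformly from $(0,1]$, call the nodes with $x_i\ge\theta$, and ship all demand between them. Move no empty containers. This is a plan, because capacity is absent and balancing is free. Node $i$ is called with probability $x_i$. Arc $a=(i,j)$ carries $D_a\min\{x_i,x_j\}\ge z_a$ containers in expectation. So one of the at most $2n$ outcomes has profit at least $\mathrm{LP}^k$. This is the classical selection problem [16], also underlying [2, Theorem 2].

*Capacity only.* The vector $z$ satisfies $0\le z\le d$ and has load at most $C$ on every leg. These constraints have an interval matrix, so they have an integer solution worth at least as much. Ship it, call all of $V_k$, and move no empty containers. Constraints (4) follow from the leg loads, and balancing is free.

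*Balance only.* The point defines a fractional circulation in $\mathcal N_k$. Only bounded arcs have positive gain, so there is an integer circulation of maximum gain. Apply Lemma 1 to it and call all of $V_k$.

The case $X=\emptyset$ is contained in each of these.

For the claim on $M_2$, take $n=4$, one container from port 1 to port 4 with profit one, $K_4=1$ and $C=C^*$. Let the other data be zero. Then $\mathrm{OPT}=0$. The relaxation of $M_2$ has a point of value $1/2$, with $\chi_2=\chi_3=z_{14}=1/2$ and $x_i=1/2$ for all $i$. □

*Proof of (iii).* Fix $k$ with $B\ge0$, and let $\Omega\ge0$ be the best profit of a plan with final port $k$. Take a point of $Q_k$. Its value is at most $P\cdot z$, and $z$ has load at most $C$ on every leg. We show that $P\cdot z\le200\rho\,\Omega$, where $\rho=\sqrt n$.

A *cargo on* $U\subseteq V_k$ is a real vector $\zeta$ with $0\le\zeta\le d$ that is supported on arcs inside $U$ and has load at most $C$ on every leg. Call it *admissible* if it is integer and $t'(U)+\tau\cdot\zeta\le B$, where $t'(U)=\sum_{i\in U}t'_i$. An admissible cargo gives a plan: call $U$ and the final port, and move no empty containers. Hence it satisfies $P\cdot\zeta\le\Omega$. Since the leg constraints form an interval matrix, every cargo on $U$ is a convex combination of integer cargoes on $U$.

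If $B=0$, every arc $(i,j)\in A_k$ has $t'_i=t'_j=\tau_{ij}=0$. Then $z$ is a convex combination of admissible cargoes, and $P\cdot z\le\Omega$. From now on let $B>0$.

*Step 1: if $t'(U)\le B/2$, every cargo $\zeta$ on $U$ satisfies*
$$P\cdot\zeta\le\Big(1+\frac{4\,\tau\cdot\zeta}{B}\Big)\Omega. \tag{14}$$
The inequality is linear in $\zeta$, so we may assume that $\zeta$ is integer. Put its containers into groups one at a time. Start a new group whenever adding the next container to the current nonempty group would make its handling time exceed $B/2$.

A group with handling time at most $B/2$ is admissible on $U$. Any other group is a single container, which is admissible on the two ends of its arc because $d_a\ge1$. Two consecutive groups together take more than $B/2$. There are therefore at most $1+4\,\tau\cdot\zeta/B$ groups, which proves (14).

*Step 2: arcs with a slow end.* Call $i\in V_k$ *slow* if $t_i'>B/(16\rho)$, and *fast* otherwise. By (9), the values $x_i$ of the slow nodes sum to at most $16\rho$.

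Let $x_i>0$. By (4), (10) and (11), the restriction of $z/x_i$ to $\delta(i)\cap A_k$ lies in the polytope
$$0\le\zeta\le d,\qquad\sum_{a\in\delta^+(i)}\zeta_a\le C,\qquad\sum_{a\in\delta^-(i)}\zeta_a\le C,\qquad\sum_a\Big(\frac{t'_{j(a)}}{d_a}+\tau_a\Big)\zeta_a\le B-t_i'.$$
A vertex that maximizes $P\cdot\zeta$ has at most three coordinates strictly between their bounds. The arcs with $\zeta_a=d_a$ form an admissible cargo on $i$ and their other ends. Indeed, the last inequality gives the time limit, and no leg is used both by an arc entering $i$ and by an arc leaving $i$. Each of the at most three other arcs in the support is admissible on its own with $d_a$ containers. Hence
$$\sum_{a\in\delta(i)}P_az_a\le4x_i\,\Omega.$$
This also holds if $x_i=0$. Summing over the slow nodes, the arcs with a slow end contribute at most $64\rho\,\Omega$.

*Step 3: arcs with two fast ends.* Let $A'\subseteq A_k$ be the set of these arcs, which we may assume to be nonempty. Form a random set $U$ by including each fast node independently with probability
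$$\pi_i=\max\Big\{\frac{x_i}{16},\frac1{2\rho}\Big\}.$$
There are fewer than $2n$ nodes, so (9) gives
$$\mathbb E\,t'(U)\le\frac B{16}+2n\cdot\frac B{16\rho}\cdot\frac1{2\rho}=\frac B8. \tag{15}$$

For $a=(i,j)\in A'$, let $I_a$ be the event that $i,j\in U$. On this event put
$$\hat z_a=\frac{z_a}{64\rho\,\pi_i\pi_j},$$
and otherwise put $\hat z_a=0$. Then $\mathbb E\,\hat z_a=z_a/(64\rho)$. Since $64\rho\,\pi_i\pi_j\ge2x_i$, inequality (10) gives $\hat z_a\le d_a/2\le C/2$.

An arc $b\ne a$ shares at most one end with $a$. Conditioning on $I_a$ thus multiplies the mean of $\hat z_b$ by at most $2\rho$, and
$$\mathbb E[\hat z_b\mid I_a]\le z_b/32. \tag{16}$$

*Keep* $a$ if $I_a$ occurs, $t'(U)\le B/2$, and the values $\hat z_b$ of the other arcs of $A'$ that use the first leg of $a$ sum to at most $C/2$.

Condition on $I_a$. The two ends of $a$ take time at most $B/8$. By (15), independence and Markov's inequality, the other nodes of $U$ take more than $3B/8$ with probability at most $1/3$. By (16), the other arcs put an expected load of at most $C/32$ on the first leg of $a$. This load exceeds $C/2$ with probability at most $1/16$. So $a$ is kept with conditional probability greater than $1/2$.

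Let $\tilde z$ equal $\hat z$ on the kept arcs and zero elsewhere. Among the kept arcs that use a given leg, choose one, say $a$, whose origin is last. All the others also use the first leg of $a$, so the load on the given leg is at most $C/2+\hat z_a\le C$. Thus $\tilde z$ is a cargo on $U$. Moreover $\tilde z=0$ when $t'(U)>B/2$, so (14) holds for $\tilde z$ in every outcome.

By (9), $\mathbb E[\tau\cdot\tilde z]\le B/(64\rho)\le B/64$. Taking expectations in (14) gives
$$\frac1{128\rho}\sum_{a\in A'}P_az_a\le\mathbb E[P\cdot\tilde z]\le\frac{17}{16}\,\Omega.$$
The arcs of $A'$ therefore contribute at most $136\rho\,\Omega$. With Step 2 we obtain $\mathrm{LP}^k\le200\rho\,\Omega$, and maximizing over $k$ proves (iii). □

*Proof of (iv).* Take the revenue instance with $D_a=P_a=1$ on all arcs, $w_{\max}=2$ and $C=C^*$. Every port except port 1 has stand-by time $\Lambda$, and all other times are zero. Besides port 1 and the final port, a plan can call at most one node. It ships at most three containers in one direction and one in the other, so $0<\mathrm{OPT}\le4$.

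In the relaxation of $M_2$, set $\chi_n=x_n=1$, and set all other $x_i$ and all $z_a$ to $1/(2n-2)$. Take $w=2$, $h=\Lambda/(n-1)$ and $y=0$, and choose $l,s$ to satisfy (7). This point is feasible. Its value is $|A|/(2n-2)=n/2$, which proves the first claim.

For the second claim, let $m=n-3$, $\kappa=\lfloor\sqrt m\rfloor$ and $\sigma=\lceil2\kappa\log_2m\rceil$. Take a random graph on $m$ vertices with edge probability $1/\sqrt m$. By Chernoff's bound, with probability tending to one it has at least $m^{3/2}/3$ edges and maximum degree at most $2\sqrt m$. For large $m$, the probability that some $\kappa$ vertices span at least $\sigma$ edges is at most
$$m^\kappa\Big(\frac{\mathrm e\,\kappa^2}{2\sigma\sqrt m}\Big)^\sigma\le m^\kappa2^{-\sigma}\le m^{-\kappa}.$$
Fix a graph that has the first two properties and no such set, and build instance (a) from the proof of Theorem 2. Then $0<\mathrm{OPT}<\sigma$.

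In the block $Q_n$ we have $B=\kappa\Lambda$ and $d_a=1$ on the edges. Set $x_i=\kappa/m$ on the outbound vertex nodes, $x_n=1$ and the other $x_i$ to zero. Set $z_a=\kappa/(3m)$ on the edges, $w=\kappa$, $h=0$ and $y=0$, and choose $l,s$ to satisfy (7). Inequality (11) holds because $2\sqrt m\le3(\kappa-1)$ for large $m$. The other constraints are immediate. The value is at least $\kappa\sqrt m/9$, which is of order $n$, while $\sigma=O(\sqrt n\log n)$. □

The proofs of (i)–(iii) treat each block separately, and the fractional point in the first example of (iv) has $\chi_n=1$. Thus, when the final port is prescribed as in [13], the improvement from $\Omega(n)$ to $O(\sqrt n)$ is obtained by a model of size $O(n^2)$.

### 4.4. Exact Solution

A recent preprint [19] solves mixed integer linear programs with $\nu$ integer variables and encoding length $\ell$ deterministically in time $2^{O(\nu)}\mathrm{poly}(\ell)$. Applied to $M_2$, this gives the factor $2^{O(n^2)}$. Applied to $M_3$, it gives the following result, which is the only one here that depends on [19].

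**Corollary 2.** *The BCSP with splittable demand and binary-encoded data of length $\ell$ can be solved in time $2^{O(n)}\mathrm{poly}(\ell)$.*

## 5. Conclusion

For splittable demand, integrality is needed only at the nodes, for full as well as for empty containers. Adding star inequalities for each final port reduces the worst-case gap on revenue instances from at least linear to $O(\sqrt n)$, and the resulting relaxation is exact in all four polynomial classes. The classification also shows that capacity and container balancing together make the problem hard before any routing decision is taken.

The results are theoretical. The constant 200 has not been optimized, and the gap bound is informative only for large $n$. We have not tested $M_3$ on the benchmarks of [2], and such a test is the natural next step. It also remains open whether the $O(\sqrt n)$ gap can be reached with size $O(n^2)$ when the final port is free, and how the guarantees extend to unsplittable demand.

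## References

[1] W. P. Adams and H. D. Sherali. A tight linearization and an algorithm for zero-one quadratic programming problems. *Management Science*, 32:1274–1290, 1986.

[2] L. Alfandari, T. Davidović, F. Furini, I. Ljubić, V. Maraš, and S. Martin. Tighter MIP models for barge container ship routing. *Omega*, 82:38–54, 2019.

[3] J. Bader, R. Hildebrand, R. Weismantel, and R. Zenklusen. Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. *Mathematical Programming*, 169:565–584, 2018.

[4] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[5] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, and Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In *Proceedings of SODA*, 2012.

[6] K. Braekers, A. Caris, and G. K. Janssens. Optimal shipping routes and vessel size for intermodal barge transport with empty container repositioning. *Computers in Industry*, 64:155–164, 2013.

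[7] G. Calinescu, A. Chakrabarti, H. Karloff, and Y. Rabani. An improved approximation algorithm for resource allocation. *ACM Transactions on Algorithms*, 7(4), 2011.

[8] P. M. Camerini, G. Galbiati, and F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. *Journal of Algorithms*, 13:258–273, 1992.

[9] A. Caprara, D. Pisinger, and P. Toth. Exact solution of the quadratic knapsack problem. *INFORMS Journal on Computing*, 11:125–137, 1999.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] R. van der Hulst and M. Walter. Implied integrality in mixed-integer optimization. arXiv:2504.07209, 2025.

[12] E. L. Johnson, A. Mehrotra, and G. L. Nemhauser. Min-cut clustering. *Mathematical Programming*, 62:133–151, 1993.

[13] V. Maraš, J. Lazić, T. Davidović, and N. Mladenović. Routing of barge container ships by mixed-integer programming heuristics. *Applied Soft Computing*, 13:3515–3528, 2013.

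[14] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[15] K. Rana and R. Vickson. A model and solution algorithm for optimal routing of a time-chartered containership. *Transportation Science*, 22:83–95, 1988.

[16] J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 17:200–207, 1970.

[17] K. Shintani, A. Imai, E. Nishimura, and S. Papadimitriou. The container shipping network design problem with empty container repositioning. *Transportation Research Part E*, 43:39–59, 2007.

[18] R. Taylor. Approximation of the quadratic knapsack problem. arXiv:1509.01866, 2015.

[19] *Integer Programming in Deterministic Singly Exponential Time*. Preprint, arXiv:2612.22721, 2026.
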